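# A Direct Proof of the Negative Imaginary Output Feedback Synthesis Theorem, with a Corrected Controller Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the negative imaginary output feedback theorem of Dannatt and Petersen, with one necessary correction. For a plant with $C_1B_1+B_1^TC_1^T>0$, positive semidefinite solutions of two Riccati equations whose product has spectral radius below one yield a strictly proper controller with a negative imaginary closed loop. We verify this by differentiating one explicit storage function. Our controller is the published one when the standard state feedback gain is used. For an arbitrary gain it contains an extra term, and an example shows that this term cannot be dropped. The converse, for minimal strictly negative imaginary closed loops, is proved as originally stated.

## I. Introduction

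Negative imaginary (NI) systems model flexible structures whose force actuators are collocated with position sensors [1], [2]. Under a dc gain condition, an NI system remains stable in positive feedback with a strictly negative imaginary (SNI) uncertainty [1]. This makes the NI property of the nominal closed loop a natural design goal.

When the state is measured, this goal can be pursued with linear matrix inequalities [2] or with an algebraic Riccati equation (ARE) [3], [4]. The ARE approach also supplies an explicit gain.

For output feedback, Xiong, Lam and Petersen [5] found sufficient conditions. Salcan-Reyes and Lanzon [6] gave sufficient conditions based on two AREs, following the positive real theory of [7]. Dannatt and Petersen [8, Theorem V.1] stated a two-ARE result together with a converse, and theirs is the only proof of that theorem known to us. Its sufficiency part converts the equation for one Riccati solution $Z$ into a third ARE for $Z(I-PZ)^{-1}$, where $P$ is the other solution. It then builds an auxiliary plant and uses an output injection lemma and the dual positive real lemma to solve a fourth ARE. Finally, it checks a closed-loop ARE block by block and invokes the ARE form of the NI lemma.

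Here all of these steps are removed. We leave the controller equation multiplied by $I-ZP$ and differentiate one quadratic form. The two given AREs then complete two squares. The calculation allows singular $P$ and $Z$, nonminimal closed loops and multivariable channels, and it needs only one of the four standing assumptions of [8].

The calculation also shows that the theorem needs a correction. Its statement admits any gain $F$ satisfying the first ARE, and in that generality the printed controller can fail to give an NI closed loop. We prove the existence claim for every admissible $F$ by adding one term to the controller. This term vanishes for the gain of [8, Lemma IV.1], so for that gain we prove the printed formula unchanged.

Several ingredients are classical. Storage functions are due to Willems [9], and the supply rate $w^T\dot z$ is standard for NI systems [10]. The form $x^TPx+e^T(Z^{-1}-P)e$ comes from $H_\infty$ control, as does the idea of allowing arbitrary gains through an extra controller term [11], [12]. Leaving $I-ZP$ uninverted is the descriptor device of [13]. For the converse we use the same Schur complement as [8], in a shorter calculation.

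All proofs are collected in the appendix. None relies on a cited result.

## II. Notation

System matrices are real. We write $M^*$, $M^+$, $\operatorname{im}M$ and $\rho(M)$ for the conjugate transpose, Moore–Penrose inverse, range and spectral radius of $M$. The inequalities $M\ge0$ and $M>0$ include the requirement that $M$ be Hermitian. For $R>0$, put $|v|_R^2=v^TRv$. If $P,Z\ge0$, then $ZP$ has the same eigenvalues as $Z^{1/2}PZ^{1/2}$.

## III. Preliminaries

This section concerns a system

$$\dot\xi=A\xi+Bw,\qquad z=C\xi, \tag{1}$$

with square transfer function matrix $G(s)=C(sI-A)^{-1}B$. The definitions are those used in [8].

**Definition III.1** [Negative Imaginary]. $G$ is NI if:

1. it has no pole with $\operatorname{Re}s>0$;
2. $j(G(j\omega)-G(j\omega)^*)\ge0$ whenever $\omega\ge0$ and $j\omega$ is not a pole;
3. each pole $j\omega_0$ with $\omega_0>0$ is simple and has $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\ge0$;
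4. any pole at the origin has order at most two, and $\lim_{s\to0}s^2G(s)\ge0$.

**Definition III.2** [Strictly Negative Imaginary]. $G$ is SNI if it has no pole with $\operatorname{Re}s\ge0$ and $j(G(j\omega)-G(j\omega)^*)>0$ for all $\omega>0$.

The next two lemmas are textbook passivity theory [9], [14], applied to $sG(s)$. The corresponding facts are quoted from the literature in [8]. We include proofs so that the paper is self-contained.

**Lemma III.1** [Storage Implies NI]. Let $\mathcal S$ be an $A$-invariant subspace containing $\operatorname{im}B$, and let $V$ be a positive semidefinite quadratic form. If $\dot V\le2w^T\dot z$ along every trajectory of (1) lying in $\mathcal S$, then $G$ is NI.

**Lemma III.2** [SNI Implies a Riccati Solution]. Suppose (1) is minimal, $G$ is SNI and $R=CB+B^TC^T>0$. Then some $\Sigma>0$ satisfies

$$\mathcal R(\Sigma):=\Sigma A+A^T\Sigma+(CA-B^T\Sigma)^TR^{-1}(CA-B^T\Sigma)=0. \tag{2}$$

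## IV. Static State Feedback and Output Injection

From now on the plant is

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,\qquad y=C_2x+D_{21}w, \tag{3}$$

where $w$ and $z$ have the same dimension and

$$R=C_1B_1+B_1^TC_1^T>0. \tag{4}$$

For a state feedback gain $F$ and a matrix $P\ge0$, let

$$\tilde A=A+B_2F,\qquad \tilde Q=C_1\tilde A-B_1^TP.$$

For an output injection gain $L$ and a matrix $Z\ge0$, let

$$\bar A=A+LC_2,\qquad \bar B=B_1+LD_{21},\qquad \bar Q=\bar B-ZA^TC_1^T.$$

The two AREs of [8] are

$$P\tilde A+\tilde A^TP+\tilde Q^TR^{-1}\tilde Q=0, \tag{a}$$

$$Z\bar A^T+\bar AZ+\bar QR^{-1}\bar Q^T=0. \tag{b}$$

We abbreviate

$$K=R^{-1}\tilde Q,\qquad A_0=\tilde A-B_1K,\qquad N=P+C_1^TK,\qquad \Gamma=F^TB_2^TN.$$

Each ARE says that a certain quadratic form is a square.

**Lemma IV.1** [State Feedback Square]. If (a) holds, then $\Gamma=-PA_0-A^TN$, and for all $x$ and $w$,

$$(C_1^Tw-Px)^T(\tilde Ax+B_1w)=\tfrac12|w+Kx|_R^2. \tag{5}$$

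**Lemma IV.2** [Output Injection Square]. If (b) holds, then $\operatorname{im}Z$ is $\bar A$-invariant and contains $\operatorname{im}\bar B$. Moreover, for all $v$ and all $e=Z\eta$,

$$\tfrac12|v|_R^2+v^TC_1Ae-\eta^T(\bar Ae+\bar Bv)=\tfrac12|v-R^{-1}\bar Q^T\eta|_R^2. \tag{6}$$

## V. Negative Imaginary Dynamic Output Feedback

Connecting (3) to a strictly proper controller

$$\dot x_k=A_kx_k+B_ky,\qquad u=C_kx_k \tag{7}$$

gives the transfer function $G_{cl}(s)=C_c(sI-A_c)^{-1}B_c$ from $w$ to $z$, where

$$A_c=\begin{bmatrix}A&B_2C_k\\B_kC_2&A_k\end{bmatrix},\qquad B_c=\begin{bmatrix}B_1\\B_kD_{21}\end{bmatrix},\qquad C_c=\begin{bmatrix}C_1&0\end{bmatrix}.$$

**Theorem V.1.** Let the plant (3) satisfy (4).

(i) Suppose $P\ge0$, $Z\ge0$, $F$ and $L$ satisfy (a), (b) and $\rho(ZP)<1$. Then $G_{cl}$ is NI for the controller

$$C_k=F,\qquad B_k=-(I-ZP)^{-1}L,\qquad A_k=A_k^0-(I-ZP)^{-1}Z\Gamma, \tag{8}$$

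where

$$A_k^0=A+B_2F-B_kC_2-(B_1-B_kD_{21})K. \tag{9}$$

(ii) Conversely, suppose a controller (7), of any order, makes $(A_c,B_c,C_c)$ minimal and $G_{cl}$ SNI. Then there are $P>0$, $Z>0$, $F$ and $L$ satisfying (a), (b) and $\rho(ZP)\le1$.

The controller printed in [8] is $(A_k^0,B_k,C_k)$.

**Corollary V.1.1.** Under the hypotheses of Theorem V.1(i), the controller $(A_k^0,B_k,C_k)$ makes $G_{cl}$ NI whenever $Z\Gamma=0$. In particular, it does so when $C_1B_2$ is nonsingular and $F$ is the gain of [8, Lemma IV.1],

$$F=(C_1B_2)^{-1}\big(B_1^TP-C_1A-R(B_2^TC_1^T)^{-1}B_2^TP\big). \tag{10}$$

*Remark.* Besides (4), [8] assumes that $(A,B_2)$ is stabilizable, that $(C_2,A)$ is detectable, and that $C_1B_2$ and $D_{21}$ are nonsingular. Theorem V.1 needs none of these. As in [8], its conclusion concerns the transfer function $G_{cl}$ and does not assert internal stability.

*Remark.* The sufficiency proof in [8] asserts that an off-diagonal block $X_{21}$ of the closed-loop ARE cancels. Substituting (9) into that block gives $X_{21}=-\Gamma$. This is zero for the gain (10), but not for every gain allowed by (a).

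## VI. Illustrative Example

This example shows that the last term of (8) cannot be omitted in general. Take

$$A=\begin{bmatrix}-1&-2\\0&-2\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}1\\1\end{bmatrix},\quad C_1=\begin{bmatrix}1&0\end{bmatrix},\quad C_2=\begin{bmatrix}0&-2\end{bmatrix},\quad D_{21}=1.$$

Here $A$ is Hurwitz, $C_1B_2=1$ and $R=2$, so all the standing assumptions of [8] hold. Choose

$$P=I,\qquad Z=\operatorname{diag}(0,\tfrac12),\qquad F=\begin{bmatrix}0&2\end{bmatrix},\qquad L=\begin{bmatrix}-1&-1\end{bmatrix}^T.$$

Then $\tilde A=\bar A=\operatorname{diag}(-1,0)$, $\tilde Q=[-2\ \ 0]$ and $\bar Q=0$. Thus (a) and (b) hold, and $\rho(ZP)=\frac12$. We find

$$\Gamma=\begin{bmatrix}0&0\\0&2\end{bmatrix},\qquad B_k=\begin{bmatrix}1\\2\end{bmatrix},\qquad A_k^0=\begin{bmatrix}-1&2\\-2&4\end{bmatrix},\qquad A_k=\begin{bmatrix}-1&2\\-2&2\end{bmatrix}.$$

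For this plant, a controller with transfer function $k(s)$ gives

$$G_{cl}(s)=\frac{(s+2)(1+k(s))}{(s+1)(s+2+2k(s))}.$$

With $A_k^0$ we obtain

$$k(s)=\frac4{s-3},\qquad G_{cl}(s)=\frac{s+2}{s^2-s+2}.$$

The closed-loop poles have real part $\frac12$, so $G_{cl}$ is not NI.

With $A_k$ we obtain

$$k(s)=\frac{4s}{s^2-s+2},\qquad G_{cl}(s)=\frac{(s+2)^2}{p(s)},\qquad p(s)=s^3+s^2+8s+4.$$

The polynomial $p$ is Hurwitz, and for $\omega\ge0$,

$$j\big(G_{cl}(j\omega)-G_{cl}(j\omega)^*\big)=\frac{2\omega(\omega^2-4)^2}{|p(j\omega)|^2}\ge0.$$

This closed loop is NI, in agreement with Theorem V.1.

## VII. Conclusions

Under assumption (4), sufficiency of the two-ARE conditions follows from one storage identity, with no auxiliary Riccati equation and no duality argument. The identity confirms the controller of [8] for the standard state feedback gain and supplies the missing term for other gains. For a minimal SNI closed loop, the converse follows by restricting one ARE to two subspaces. As in [8], the coupling inequality is strict in the first direction and nonstrict in the second.

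## VIII. Appendix: Proofs

**Proof of Lemma III.1.** Write $V(\xi)=\xi^T\Sigma\xi$ and $H(s)=sG(s)$. Take a complex vector $w_0$ and a point $s$ with $\operatorname{Re}s\ge0$ that is not an eigenvalue of $A$. By invariance, $\xi_0=(sI-A)^{-1}Bw_0$ lies in $\mathcal S+j\mathcal S$. The real and imaginary parts of $e^{st}(\xi_0,w_0)$ are therefore trajectories in $\mathcal S$. Adding their dissipation inequalities at $t=0$ gives

$$\operatorname{Re}\big(w_0^*H(s)w_0\big)\ge(\operatorname{Re}s)\,\xi_0^*\Sigma\xi_0\ge0. \tag{11}$$

Taking $s=j\omega$ and using continuity gives condition 2 of Definition III.1.

Let $s_0$ be a pole of $H$ with $\operatorname{Re}s_0\ge0$, of order $q$ and with leading Laurent coefficient $M\ne0$. Put $s=s_0+\varepsilon e^{j\theta}$ in (11), multiply by $\varepsilon^q$ and let $\varepsilon\downarrow0$. This gives $\operatorname{Re}(e^{-jq\theta}w_0^*Mw_0)\ge0$ for $|\theta|\le\pi/2$, and for all $\theta$ if $\operatorname{Re}s_0>0$.

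If $\operatorname{Re}s_0>0$ or $q\ge2$, then $e^{-jq\theta}$ covers the unit circle, which forces $M=0$. Hence $s_0=j\omega_0$ and $q=1$, and the choices $\theta=0,\pm\pi/2$ give $M\ge0$. Conditions 1, 3 and 4 follow, because at a pole of $H$ the limits in conditions 3 and 4 are $M/\omega_0$ and $M$, respectively. ∎

**Proof of Lemma III.2.** This is the classical available storage construction. By minimality $A$ is Hurwitz. For a trajectory on $[0,T]$ starting at rest, extend $w$ by zero. Parseval's identity gives

$$2\int_0^Tw^T\dot z\,dt=\frac1\pi\int_0^\infty\hat w^*\,j\omega\big(G(j\omega)-G(j\omega)^*\big)\hat w\,d\omega\ge0. \tag{12}$$

Let $X(t)$ solve $\dot X=\mathcal R(X)$, $X(0)=0$, and take $T$ in its interval of existence. Completing the square along (1) gives

$$\frac d{dt}\big(\xi^TX(T-t)\xi\big)=2w^T\dot z-\big|w+R^{-1}(CA-B^TX(T-t))\xi\big|_R^2.$$

The last term can be made zero by feedback, so

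$$\xi_0^TX(T)\xi_0=\max_w\Big(-2\int_0^Tw^T\dot z\,dt\Big),\qquad \xi(0)=\xi_0.$$

This maximum is nondecreasing in $T$, since inputs may be extended by zero. By controllability, we may fix a trajectory from rest to $\xi_0$. Applying (12) to its continuations bounds the maximum by the value of $2\int w^T\dot z\,dt$ on that fixed trajectory. Thus $X(t)$ exists for all $t\ge0$ and converges to some $\Sigma\ge0$. The limit is an equilibrium, so $\mathcal R(\Sigma)=0$.

If $\Sigma\xi=0$, then $\xi^T\mathcal R(\Sigma)\xi=0$ gives $CA\xi=0$, and $\mathcal R(\Sigma)\xi=0$ then gives $\Sigma A\xi=0$. Iterating, $CA^i\xi=0$ for all $i\ge1$. Observability gives $A\xi=0$, so $\xi=0$. Hence $\Sigma>0$. ∎

**Proof of Lemma IV.1.** Since $\tilde Q^TR^{-1}\tilde Q=(\tilde A^TC_1^T-PB_1)K$, equation (a) reads $PA_0+\tilde A^TN=0$. This is the first claim, as $\tilde A^TN=A^TN+\Gamma$.

The left side of (5) equals $\frac12|w|_R^2+w^TRKx-x^TP\tilde Ax$. By (a), $-x^TP\tilde Ax=\frac12|Kx|_R^2$. ∎

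**Proof of Lemma IV.2.** Let $Z\nu=0$. Multiplying (b) by $\nu^T$ and $\nu$ gives $\bar Q^T\nu=0$, that is, $\bar B^T\nu=0$. Applying (b) to $\nu$ then gives $Z\bar A^T\nu=0$. So $\ker Z$ is $\bar A^T$-invariant and lies in $\ker\bar B^T$. Taking orthogonal complements proves the first claim.

The left side of (6) equals $\frac12|v|_R^2-v^T\bar Q^T\eta-\eta^T\bar AZ\eta$. By (b), $-\eta^T\bar AZ\eta=\frac12|R^{-1}\bar Q^T\eta|_R^2$. ∎

**Proof of Theorem V.1.** *Part (i).* Put $e=x-x_k$ and $v=w+Kx_k$. The plant and the controller (8) become

$$\dot x=\tilde Ax_k+B_1w+Ae=A_0x_k+Ae+B_1v, \tag{13}$$

$$(I-ZP)(\dot x_k-A_0x_k)=-L(C_2e+D_{21}v)-Z\Gamma x_k. \tag{14}$$

Subtract (14) from (13) and use $\Gamma=-PA_0-A^TN$ to get

$$\dot e=\bar Ae+\bar Bv-Z(P\dot x_k+A^TNx_k). \tag{15}$$

By Lemma IV.2, the right side lies in $\operatorname{im}Z$ whenever $e$ does, whatever $x_k$ and $w$ may be. Hence

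$$\mathcal S=\{(x,x_k):e\in\operatorname{im}Z\}$$

is $A_c$-invariant and contains $\operatorname{im}B_c$.

Let $\eta=Z^+e$ and define

$$V=x^TPx+\eta^T(Z-ZPZ)\eta.$$

This form is positive semidefinite, because $Z-ZPZ=Z^{1/2}(I-Z^{1/2}PZ^{1/2})Z^{1/2}$ and $\rho(ZP)<1$. On $\mathcal S$ we have $e=Z\eta$ and $V=x^TPx-e^TPe+e^TZ^+e$. Along trajectories in $\mathcal S$, equation (15) therefore gives

$$\begin{aligned}
\tfrac12\dot V&=x_k^TP\dot x+e^TP\dot x_k+\eta^T\dot e\\
&=x_k^TP\dot x-(Nx_k)^TAe+\eta^T(\bar Ae+\bar Bv).
\end{aligned}$$

Insert the first expression for $\dot x$ in (13), and note that $C_1^Tw-Px_k+Nx_k=C_1^Tv$. Applying (5) and then (6) yields

$$\begin{aligned}
w^T\dot z-\tfrac12\dot V
&=(C_1^Tw-Px_k)^T(\tilde Ax_k+B_1w)+v^TC_1Ae-\eta^T(\bar Ae+\bar Bv)\\
&=\tfrac12|v|_R^2+v^TC_1Ae-\eta^T(\bar Ae+\bar Bv)\\
&=\tfrac12|v-R^{-1}\bar Q^T\eta|_R^2\ \ge\ 0.
\end{aligned}$$

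By Lemma III.1, $G_{cl}$ is NI.

*Part (ii).* Since $C_cB_c=C_1B_1$, Lemma III.2 provides

$$\Sigma=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\\Sigma_{12}^T&\Sigma_{22}\end{bmatrix}>0$$

such that

$$\Sigma A_c+A_c^T\Sigma+Q_c^TR^{-1}Q_c=0,\qquad Q_c=C_cA_c-B_c^T\Sigma. \tag{16}$$

With $E=-\Sigma_{22}^{-1}\Sigma_{12}^T$, set

$$P=\Sigma_{11}+\Sigma_{12}E,\qquad F=C_kE,\qquad Z=\Sigma_{11}^{-1}>0,\qquad L=Z\Sigma_{12}B_k,$$

and let

$$U_1=\begin{bmatrix}I\\E\end{bmatrix},\qquad U_2=\begin{bmatrix}Z\\0\end{bmatrix}.$$

Then $U_1^T\Sigma=[P\ \ 0]$ and $U_2^T\Sigma=[I\ \ Z\Sigma_{12}]$, so

$$U_1^T\Sigma A_cU_1=P\tilde A,\qquad Q_cU_1=\tilde Q,\qquad U_2^T\Sigma A_cU_2=\bar AZ,\qquad Q_cU_2=-\bar Q^T.$$

Multiplying (16) by $U_i^T$ on the left and $U_i$ on the right gives (a) for $i=1$ and (b) for $i=2$. Finally,

$$0<U_1^T\Sigma U_1=P=Z^{-1}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{12}^T\le Z^{-1},$$

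so $\rho(ZP)\le1$. ∎

**Proof of Corollary V.1.1.** If $Z\Gamma=0$, then $A_k=A_k^0$ and Theorem V.1(i) applies. For the gain (10) we have $K=-(B_2^TC_1^T)^{-1}B_2^TP$. Thus $B_2^TN=0$, and so $\Gamma=0$. ∎
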